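# Single-Dual Coverage Suffices for Offline Distributionally Robust Linear Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for offline distributionally robust linear Markov decision processes (MDPs) require the data to cover each latent factor separately. This is much more than the non-robust problem requires. For total variation uncertainty, we show that it suffices to cover the feature vectors and their restrictions to the level sets of one optimal dual variable. We give a pessimistic algorithm, based on convex programs of polynomial size, whose sub-optimality bound holds for every behavior policy and every sample size. Up to logarithmic factors, the bound implies both main theorems of Wang, Shi and Chi (2024). On a natural class of models it reduces the sample complexity bound from exponential to quadratic in the feature dimension $d$. Two lower bounds show that the new directions must be covered, whatever the data distribution, and that the factor $\sqrt d$ multiplying their norm is necessary even with two actions.

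## 1 Introduction

Offline reinforcement learning (RL) selects a policy from previously recorded trajectories. Its distributionally robust version asks the policy to perform well under every transition kernel near the one that produced the data. For large state spaces, a standard model is the distributionally robust linear MDP (Lin-RMDP). Each transition is a mixture of $d$ unknown factors with known weights $\phi(s,a)$, and an adversary may move each factor by $\rho$ in total variation (TV).

The main theorem of Wang et al. (2024) bounds the sub-optimality of their algorithm DROP, for horizon $H$, by

$$
\widetilde O(\sqrt d\,H)\sum_{h=1}^H\sum_{i=1}^d\max_{P\in\mathcal P^\rho}\mathbb E_{\pi^\star,P}\big\|\phi_i(s_h,a_h)e_i\big\|_{\Lambda_h^{-1}}. \tag{1}
$$

Here $\mathcal P^\rho$ is the uncertainty set, $\pi^\star$ is an optimal robust policy, and $\Lambda_h$ is a regularized Gram matrix of the data.

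The non-robust analogue of (1) involves only $\|\phi\|_{\Lambda_h^{-1}}$. In contrast, (1) needs every relevant basis vector $e_i$ to be covered, which amounts to unmixing the factors. Unmixing can be impossible, or exponentially ill-conditioned, even when every state-action pair is observed often. A smaller coefficient in front of (1) would not change this. We therefore ask:

> *Which feature directions must an offline dataset cover in order to learn a robust policy?*

### 1.1 Main contribution

Let $R=\min\{H,1/\rho\}$. The dual form of the robust Bellman update has one variable $\alpha_i\in[0,R]$ for each factor. We define the *masked feature*

$$
\phi^\alpha(s,a;t)=\big(\phi_i(s,a)\,\mathbb 1\{t<\alpha_i\}\big)_{i\in[d]},\qquad t\ge0 . \tag{2}
$$

- **A bound that needs one dual variable.** Theorem 1 replaces the sum over coordinates in (1) by the root mean square over $t$ of $\|\phi^{\alpha^\star}(s,a;t)\|_{\Lambda_h^{-1}}$, for one optimal dual $\alpha^\star$, plus a term for the rewards. The algorithm does not know $\alpha^\star$. The theorem also replaces $H$ by $R$ and uses the Gram matrix of the whole dataset.

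- **Sample complexity under weaker coverage.** We introduce a coefficient $C^\star_{\rm dual}$ and show that $\widetilde O(C^\star_{\rm dual}d^2H^2R^2/\epsilon^2)$ trajectories suffice, with no burn-in. It is at most 16 times the coefficient $C^\star_{\rm rob}$ of Wang et al. In Example 1, $C^\star_{\rm dual}\le16$ while $C^\star_{\rm rob}\ge4^{d-1}/d$. When the coordinates are covered, the same algorithm also saves a factor $d$ after a burn-in.

- **Lower bounds.** For every data distribution, feature vector and dual variable, an uncovered masked feature forces an error that does not vanish (Theorem 2). The factor $\sqrt d$ in front of the masked norm is necessary even with two actions (Theorem 3).

| Work | Coverage | Trajectories for accuracy $\epsilon$ |
|---|---|---|
| Blanchet et al. (2023) | coordinatewise | $C_1^\star d^4H^4/\epsilon^2$ |
| Wang et al. (2024) | coordinatewise | $C^\star_{\rm rob}d^2H^4/\epsilon^2+1/d^{\rm b}_{\min}$ |
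| Liu and Xu (2024) | full | $dH^2R^2/(\kappa\epsilon^2)$ + burn-in |
| **Corollary 1** | **single dual** | $C^\star_{\rm dual}d^2H^2R^2/\epsilon^2$ |
| Corollary 2 | coordinatewise | $C^\star_{\rm rob}dH^2R^2/\epsilon^2+dR/\kappa_+$ |
| Corollary 3 | full | $H^2R^2/(\kappa\epsilon^2)+dR/\kappa$ |

*Table 1. Logarithmic factors are omitted. The coefficients satisfy $C^\star_{\rm dual}/16\le C^\star_{\rm rob}\le dC_1^\star$. The numbers $\kappa$ and $\kappa_+$ are the smallest and the smallest nonzero eigenvalue of the feature covariances, and $d^{\rm b}_{\min}$ is the smallest positive state-action probability under the behavior policy.*

### 1.2 Related works

**Distributionally robust RL with linear MDPs.** The model comes from Goyal and Grand-Clément (2023) and Ma et al. (2022). The closest results are those of Wang et al. (2024) and Liu and Xu (2024). Under full coverage, Liu and Xu prove a bound of the form (1) and a variance-weighted refinement with $R$ in place of $H$. They also prove a coordinatewise lower bound on one family of instances, which leaves room for smaller bounds on other instances. Blanchet et al. (2023), and Tang et al. (2025) for a regularized model, also measure coverage by coordinates. Our update follows the double pessimism principle of Blanchet et al.

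**Offline linear MDPs.** Jin et al. (2021) introduced pessimistic value iteration with a penalty proportional to $\|\phi\|_{\Lambda_h^{-1}}$. Xiong et al. (2023) reduced its coefficient from $dH$ to $\sqrt dH$ under full coverage. Wang et al. handle the dependence between time steps with the subsampling of Li et al. (2024). That procedure keeps only states seen many times, so it keeps no data when the state distributions have no atoms.

**Techniques.** We use several existing ideas.

- The TV dual appears in Iyengar (2005) and Shi et al. (2023). The TV worst case is known to split into a conditional value-at-risk and an extreme value (Jiang and Guan, 2018). Lu et al. (2024) derive the resulting discounted model when the minimal value is zero.
- Monotone variance-reduced value iteration is due to Sidford et al. (2018), and truncation of its increments to Jin et al. (2024).
- Our dyadic batches follow the binary counters of Dwork et al. (2010) and Chan et al. (2011). We measure errors in the Cramér distance, as in distributional RL (Rowland et al., 2018).
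- Theorem 3 uses moment matching, as developed for $\ell_1$-norm estimation by Lepski et al. (1999) and Cai and Low (2011).

**Notation.** We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$, and $\Delta(\mathcal X)$ for the probability measures on $\mathcal X$. The all-ones vector is $\mathbf 1$, and vector inequalities are coordinatewise. For $A\succeq0$, let $\|x\|_A^2=x^\top Ax$ and $\|x\|_{A^{-1}}=\sup\{x^\top z:\|z\|_A\le1\}$. The latter is infinite when $x\notin\operatorname{range}(A)$. For curves $v,w:[0,R]\to\mathbb R^d$, let

$$
\langle v,w\rangle=\int_0^Rv(t)^\top w(t)\,dt,\qquad \|v\|_{L^2(A)}^2=\int_0^R\|v(t)\|_A^2\,dt .
$$

The unweighted norm is $\|\cdot\|_{L^2}$. The notation $\widetilde O$ hides factors polylogarithmic in $d$, $H$, $K$ and $1/\delta$.

## 2 Problem Setup

**Lin-RMDPs.** The state space $\mathcal S$ is a measurable space. Maxima over the action set $\mathcal A$ are assumed to be attained measurably, as they are when $\mathcal A$ is finite. The following two assumptions are those of Wang et al. (2024).

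**Assumption 1 (Linear MDP).** There is a known map $\phi:\mathcal S\times\mathcal A\to\Delta([d])$ such that, for $h\in[H]$,

$$
r_h(s,a)=\phi(s,a)^\top\theta_h\in[0,1],\qquad P^0_h(\cdot\mid s,a)=\sum_{i=1}^d\phi_i(s,a)\mu^0_{h,i}.
$$

The factors $\mu^0_{h,i}\in\Delta(\mathcal S)$ and the vectors $\theta_h$, with $\|\theta_h\|_2\le\sqrt d$, are unknown.

**Assumption 2 ($d$-rectangular uncertainty).** For a given $\rho\in[0,1]$, the set $\mathcal P^\rho$ consists of the kernels that at each $(h,s,a)$ have the form $\sum_i\phi_i(s,a)\mu_i$, where $\mu_i\in\Delta(\mathcal S)$ and $D_{\rm TV}(\mu_i,\mu^0_{h,i})\le\rho$.

**Robust value functions.** The robust value $V_h^\pi(s)$ of a Markov policy is the infimum over $P\in\mathcal P^\rho$ of its expected reward from step $h$ onward. With $V^\pi_{H+1}=0$, it satisfies the robust Bellman equation (Iyengar, 2005; Wang et al., 2024, Section 2)

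$$
V_h^\pi(s)=\mathbb E_{a\sim\pi_h(s)}\Big[r_h(s,a)+\sum_i\phi_i(s,a)\inf_{D_{\rm TV}(\mu,\mu^0_{h,i})\le\rho}\mathbb E_\mu V^\pi_{h+1}\Big]. \tag{3}
$$

Let $\pi^\star$ be a deterministic policy that maximizes the bracket at every $(h,s)$, and let $V^\star=V^{\pi^\star}$.

**Offline data.** We observe $K$ i.i.d. trajectories $(s_h^k,a_h^k,r_h^k,s_{h+1}^k)_{h\in[H]}$. They are generated under $P^0$ by an unknown behavior policy from an initial law $\zeta^{\rm b}$. Put $\phi_h^k=\phi(s_h^k,a_h^k)$ and

$$
\Sigma_h=\mathbb E[\phi_h^1\phi_h^{1\top}],\qquad \Lambda_h=I+\sum_{k=1}^K\phi_h^k\phi_h^{k\top},\qquad \bar\Lambda_h=I+K\Sigma_h .
$$

Let $\kappa_+$ be the smallest nonzero eigenvalue among $\Sigma_1,\dots,\Sigma_H$.

**Learning goal.** For an initial law $\zeta$, we seek a policy $\widehat\pi$ with small

$$
\operatorname{SubOpt}(\widehat\pi)=\mathbb E_{s\sim\zeta}\big[V_1^\star(s)-V_1^{\widehat\pi}(s)\big].
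$$

Wang et al. take $\zeta^{\rm b}=\zeta$. Our upper bounds hold for any pair of initial laws, and our lower bounds use different ones.

## 3 Algorithm and Performance Guarantees

### 3.1 A reduced Bellman operator and its dual form

For bounded measurable $f\ge0$, define the survival curve $p_h^f(t)=(\mu^0_{h,i}(f>t))_{i\in[d]}$ and the monotone operator

$$
(\mathcal T_hf)(s,a)=r_h(s,a)+\sum_i\phi_i(s,a)\int_0^\infty\big(p^f_{h,i}(t)-\rho\big)_+dt .
$$

Set $W^\pi_{H+1}=0$ and $W_h^\pi(s)=\mathbb E_{a\sim\pi_h(s)}(\mathcal T_hW^\pi_{h+1})(s,a)$. Write $W^\star=W^{\pi^\star}$ and $R_h=\sum_{l=0}^{H-h}(1-\rho)^l\le R$. The next lemma is proved in Appendix A.1.

**Lemma 1.** For every policy $\pi$, we have $0\le W_h^\pi\le R_h$ and

$$
V_h^\pi(s)=W_h^\pi(s)+\rho\sum_{l=h+1}^H\inf_{s'}W_l^\pi(s').
$$

The last term does not depend on $s$. We can therefore work with $W$ and never minimize over the state space.

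For $0\le f\le R$, maximizing separately at each $t$ gives

$$
(\mathcal T_hf)(s,a)=r_h(s,a)+\max_{0\le v(\cdot)\le\phi(s,a)}\big\langle v,\;p_h^f-\rho\mathbf 1\big\rangle . \tag{4}
$$

Survival curves are nonincreasing, so some masked feature $v=\phi^\alpha$ with $\alpha\in[0,R]^d$ attains the maximum. For a masked feature, the objective is the usual dual objective:

$$
\big\langle\phi^\alpha,\;p_h^f-\rho\mathbf 1\big\rangle=\sum_i\phi_i\big(\mathbb E_{\mu^0_{h,i}}\min\{f,\alpha_i\}-\rho\alpha_i\big). \tag{5}
$$

Define the *duality gap* of $\alpha$ at step $h$, as a function of $(s,a)$, by

$$
g_h^\alpha=\mathcal T_hW^\star_{h+1}-r_h-\big\langle\phi^\alpha,\;p_h^{W^\star_{h+1}}-\rho\mathbf 1\big\rangle\ \ge0 .
$$

An *optimal dual* $\alpha_h^\star$ maximizes every parenthesis in (5) for $f=W^\star_{h+1}$, and its gap is zero. Its $i$-th coordinate is a $(1-\rho)$-quantile of $W^\star_{h+1}$ under $\mu^0_{h,i}$.

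Every feasible $v$ in (4) gives a lower bound on $\mathcal T_hf$. We will penalize each $v$ by its own statistical uncertainty and then maximize. The resulting estimate is accurate as soon as one good $v$ is covered.

### 3.2 MaPVI: masked pessimistic value iteration

The algorithm updates all time steps in parallel for $J$ rounds, and raises each value by at most one per round. It estimates the changes in the survival curves on fresh trajectories. Fix $\delta\in(0,1)$ and set

$$
J=\min\{H,\lceil\rho^{-1}\log(3HK)\rceil\},\qquad L=\lfloor\log_2J\rfloor+1,\qquad \ell=\log(3dH^2/\delta),
$$

with $J=H$ when $\rho=0$. Note that $R\le J\le2R\log(3HK)$.

**Dyadic batches.** For $1\le j<J$, let $n_j$ be the largest power of two dividing $j$. Form disjoint batches $\mathcal D_j$ of $\lfloor Kn_j/(2JL)\rfloor$ trajectories, which may be empty. Since $\sum_jn_j\le JL$, the remaining batch $\mathcal D_0$ has at least $K/2$ trajectories. Let

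$$
\Lambda_{h,j}=I+\sum_{k\in\mathcal D_j}\phi_h^k\phi_h^{k\top}.
$$

We estimate the survival curve of the iterate $\widehat W^j_{h+1}$ by

$$
\widehat p_h^{\,j}(t)=\widehat p_h^{\,j-n_j}(t)+\Lambda_{h,j}^{-1}\sum_{k\in\mathcal D_j}\phi_h^k\,\mathbb 1\big\{\widehat W^{j-n_j}_{h+1}(s^k_{h+1})\le t<\widehat W^j_{h+1}(s^k_{h+1})\big\}. \tag{6}
$$

Unrolling (6) gives a sum over the set $\mathcal C(j)=\{j\}\cup\mathcal C(j-n_j)$, where $\mathcal C(0)=\emptyset$. This set has at most $L$ elements.

**Penalty.** Let $\omega_{h,m,i}=2\sqrt\ell\,\|e_i\|_{\Lambda_{h,m}^{-1}}+\sqrt d\,\|\Lambda_{h,m}^{-1}e_i\|_2$, and define

$$
\Gamma_h^j(v)=\min\Big\{3\sqrt{\ell d}\sum_{m\in\mathcal C(j)}\sqrt{n_m}\,\|v\|_{L^2(\Lambda_{h,m}^{-1})},\ \ \sum_{m\in\mathcal C(j)}\sqrt{n_m}\sum_i\omega_{h,m,i}\|v_i\|_{L^2}\Big\}. \tag{7}
$$

**Algorithm 1 (MaPVI).**

1. Set $\widehat W_h^0=0$ and $\widehat p_h^{\,0}=0$ for all $h$, and $\widehat W^j_{H+1}=0$ for all $j$.
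2. Estimate the rewards by
$$
\widehat r_h(s,a)=\phi(s,a)^\top\Lambda_{h,0}^{-1}\sum_{k\in\mathcal D_0}\phi_h^kr_h^k-\sqrt d\,\|\Lambda_{h,0}^{-1}\phi(s,a)\|_2 .
$$
3. For $j=1,\dots,J$, define for all $h\in[H]$
$$
\widehat Q_h^j(s,a)=\widehat r_h(s,a)+\max_{0\le v(\cdot)\le\phi(s,a)}\Big\{\big\langle v,\widehat p_h^{\,j-1}-\rho\mathbf 1\big\rangle-\Gamma_h^{j-1}(v)\Big\},
$$
$$
\widehat W_h^j(s)=\max\Big\{\widehat W_h^{j-1}(s),\ \min\big\{\max_a\widehat Q_h^j(s,a),\ \widehat W_h^{j-1}(s)+1,\ R\big\}\Big\}.
$$
Then, if $j<J$, compute $\widehat p_h^{\,j}$ for all $h$ by (6).
4. Output $\widehat\pi_h(s)\in\arg\max_a\max_{j\in[J]}\widehat Q_h^j(s,a)$.

**Computation.** Each $\widehat p_h^{\,j}$ is a step function with at most $K+1$ pieces. Averaging $v$ over these pieces preserves the inner product and, by Jensen's inequality, does not increase the penalty. So $\widehat Q_h^j(s,a)$ is the larger value of two second-order cone programs with $O(dK)$ variables, apart from logarithmic factors. Training evaluates the iterates only at observed states and solves $O(HKJ|\mathcal A|)$ such programs.

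### 3.3 Performance guarantees of MaPVI

For a matrix $A$, define the *masked width* and the *coordinate width*

$$
M^\alpha(s,a;A)=\Big(\frac1R\int_0^R\|\phi^\alpha(s,a;t)\|_{A^{-1}}^2dt\Big)^{1/2}+\frac1R\|\phi(s,a)\|_{A^{-1}},
$$

$$
D_h(s,a;A)=\sum_i\chi_{h,i}\|\phi_i(s,a)e_i\|_{A^{-1}} .
$$

Here $\chi_{h,i}=1$ if $e_i\in\operatorname{range}(\Sigma_h)$ and $K\ge dJ/\kappa_+$. Otherwise $\chi_{h,i}=\sqrt d$. The triangle inequality gives

$$
M^\alpha(s,a;A)\le2\sum_i\|\phi_i(s,a)e_i\|_{A^{-1}} . \tag{8}
$$

Our main result makes no coverage assumption. It is proved in Appendix B.

**Theorem 1.** Suppose Assumptions 1 and 2 hold, and let $\beta=70\,\ell^{3/2}L^2J=\widetilde O(R)$. With probability at least $1-\delta$, the following holds for all $\alpha_1,\dots,\alpha_H\in[0,R]^d$ and for both choices $A_h=\Lambda_h$ and $A_h=\bar\Lambda_h$. Let

$$
b_h(s,a)=g_h^{\alpha_h}(s,a)+\beta\min\big\{\sqrt d\,M^{\alpha_h}(s,a;A_h),\ D_h(s,a;A_h)\big\}.
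$$

Then

$$
\operatorname{SubOpt}(\widehat\pi)\le7\log(3HK)\sup_{P\in\mathcal P^\rho}\sum_{h=1}^H\mathbb E_{\pi^\star,P}\big[b_h(s_h,a_h)\big]. \tag{9}
$$

More precisely, let $B_h(s)=\mathbb E_{\pi^\star,P^0}\big[\sum_{l=h}^{\min\{h+J-1,H\}}b_l(s_l,a_l)\mid s_h=s\big]$. Then

$$
\operatorname{SubOpt}(\widehat\pi)\le\mathbb E_\zeta B_1+\rho\sum_{h=2}^H\Big(\inf_sW_h^\star(s)-\inf_s\big(W_h^\star(s)-B_h(s)\big)_+\Big)+\frac1K . \tag{10}
$$

**Comparison with (1).** Take $\alpha_h=\alpha_h^\star$, so that the gaps vanish. Since $\chi_{h,i}\le\sqrt d$, inequality (9) implies (1) with $R$ in place of $H$. Our Gram matrix also dominates that of DROP, which is built from a subsample.

The masked width can be far smaller than the sum in (1). If $\alpha_h^\star$ takes $k$ distinct values, it involves only $\phi(s,a)$ and at most $k$ of its restrictions.

**Ordinary feature coverage.** Choose the constant dual $\alpha_h=(\max_i\alpha^\star_{h,i})\mathbf 1$. Then $M^{\alpha_h}\le2\|\phi\|_{\Lambda_h^{-1}}$. By (5), raising a dual coordinate by $x$ loses at most $\rho x$. Hence, on every instance,

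$$
\operatorname{SubOpt}(\widehat\pi)\le\widetilde O(\sqrt dR)\sup_{P\in\mathcal P^\rho}\sum_h\mathbb E_{\pi^\star,P}\|\phi(s_h,a_h)\|_{\Lambda_h^{-1}}+\widetilde O(\rho)\sum_h\Big(\max_i\alpha^\star_{h,i}-\min_i\alpha^\star_{h,i}\Big).
$$

At $\rho=0$ this recovers the $\sqrt dH$ bound for standard linear MDPs, which (1) does not.

**Nominal coverage.** Suppose $\inf_sV_h^\star(s)=0$ for all $h$, as when there is a fail state. Then the middle term of (10) vanishes. Only the first $J$ steps of the nominal trajectory of $\pi^\star$ need coverage.

#### 3.3.1 The case of partial feature coverage

**Assumption 3 (Single-dual concentrability).** There are optimal duals $\alpha_h^\star$ and a finite $C^\star_{\rm dual}$ such that

$$
\mathbb E_{\pi^\star,P}\,M^{\alpha_h^\star}(s_h,a_h;\Sigma_h)\le\sqrt{d\,C^\star_{\rm dual}}\qquad\text{for all }h\in[H],\ P\in\mathcal P^\rho .
$$

We take $C^\star_{\rm dual}$ to be the smallest such constant. The corollaries below are proved in Appendix B.3.

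**Corollary 1.** Under Assumptions 1–3, for every $K\ge1$, with probability at least $1-\delta$,

$$
\operatorname{SubOpt}(\widehat\pi)\le\widetilde O\Big(dHR\sqrt{C^\star_{\rm dual}/K}\Big).
$$

The clipped concentrability condition of Wang et al. can be written, with $0\cdot\infty=0$, as

$$
\min\big\{\mathbb E_{\pi^\star,P}\,\phi_i(s_h,a_h)^2,\ 1/d\big\}\,\|e_i\|^2_{\Sigma_h^{-1}}\le C^\star_{\rm rob}/d\qquad\text{for all }h,\ i,\ P\in\mathcal P^\rho. \tag{11}
$$

**Corollary 2.** Under Assumptions 1 and 2, condition (11) implies Assumption 3 with $C^\star_{\rm dual}\le16C^\star_{\rm rob}$. If also $K\ge dJ/\kappa_+$, then with probability at least $1-\delta$,

$$
\operatorname{SubOpt}(\widehat\pi)\le\widetilde O\Big(HR\sqrt{dC^\star_{\rm rob}/K}\Big).
$$

**Example 1 (An exponential separation).** Let the latent factor record the number of successes among $d-1$ independent trials. The success probability $x=x(s,a)$ lies in a finite set $\mathcal X\subset[1/4,3/4]$ with at least $d$ points. Thus

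$$
\phi_i(s,a)=\binom{d-1}{i-1}x^{i-1}(1-x)^{d-i}.
$$

Suppose that a state $s^\circ$ offers every $x\in\mathcal X$, and that $\zeta^{\rm b}$ and every factor give $s^\circ$ mass at least $1/4$. By Kiefer and Wolfowitz (1960), some distribution on $\mathcal X$ has a feature second-moment matrix $S$ with $\|\phi\|^2_{S^{-1}}\le d$ throughout $\mathcal X$. Let the behavior policy play this distribution at $s^\circ$, and let $\rho\le1/4$. The rewards, the other states and the rest of the factors are arbitrary.

The state $s^\circ$ maximizes $W^\star_{h+1}$ and has mass at least $\rho$ under each factor. So $W^\star_{h+1}(s^\circ)\mathbf 1$ is an optimal dual. Since $\Sigma_h\succeq S/4$, we get $C^\star_{\rm dual}\le16$. MaPVI therefore needs only $\widetilde O(d^2H^2R^2/\epsilon^2)$ trajectories.

Now let $z_i=(-1)^{i-1}$. Then $|\phi^\top z|=|1-2x|^{d-1}\le2^{1-d}$, so for every $i$,

$$
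\|e_i\|^2_{\Sigma_h^{-1}}\ge4^{d-1},\qquad\|e_i\|^2_{\Lambda_h^{-1}}\ge\frac1{d+K4^{1-d}} .
$$

Some coordinate has $\mathbb E\phi_i^2\ge d^{-2}$, which gives $C^\star_{\rm rob}\ge4^{d-1}/d$. Moreover, (1) is $\Omega(H^2)$ for all $K\le d\,4^{d-1}$.

#### 3.3.2 The case of full feature coverage

**Corollary 3.** Suppose Assumptions 1 and 2 hold, $\kappa=\min_h\lambda_{\min}(\Sigma_h)>0$, and $K\ge dJ/\kappa$. With probability at least $1-\delta$,

$$
\operatorname{SubOpt}(\widehat\pi)\le\widetilde O(R)\sup_{P\in\mathcal P^\rho}\sum_{h,i}\mathbb E_{\pi^\star,P}\|\phi_i(s_h,a_h)e_i\|_{\Lambda_h^{-1}}
\qquad\text{and}\qquad
\operatorname{SubOpt}(\widehat\pi)\le\widetilde O\Big(\frac{HR}{\sqrt{\kappa K}}\Big).
$$

The variance-weighted bounds of Wang et al. (2024, Theorem 2) and Liu and Xu (2024) have coefficient $\widetilde O(\sqrt d)$ and a matrix $\Sigma_h^\star\preceq\Lambda_h$ in place of $\Lambda_h$. Corollary 3 implies these bounds whenever $R\le\sqrt d$. This includes the whole range of Wang et al.'s theorem, which assumes $H\le\sqrt d$ and a larger burn-in. When $R>\sqrt d$, the bound of Liu and Xu can be smaller on low-variance instances.

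## 4 Lower Bounds

Let $H\ge2$, $\rho\in(0,1)$ and $\bar\rho=\min\{\rho,1-\rho\}$. Both theorems are proved in Appendix C. The first applies to every data distribution and every dual variable.

**Theorem 2.** Fix $K,m\ge1$, a distribution $\nu$ on $\Delta([m])$ with second-moment matrix $\Sigma$, a vector $\psi\in\Delta([m])$, and $\alpha\in[0,R_2]^m$. There are two Lin-RMDPs with $d=2m+2$ that differ only in their factors. The factors include two blocks of size $m$, and at step 1 of both instances:

- the data feature has law $\nu$ on a uniformly random block;
- $\pi^\star$ plays the feature $\psi$ on one of the blocks;
- the optimal dual equals $\alpha$ on each block.

For every algorithm, on one of these instances, with probability at least $1/4$,

$$
\operatorname{SubOpt}(\widehat\pi)\ge\frac{\bar\rho}8\max_{0\le w\le R_2}\Big\|\int_0^w\psi^\alpha(t)\,dt\Big\|_{(I+K\Sigma)^{-1}},
$$

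where $\psi^\alpha$ is defined as in (2).

If some $\psi^\alpha(t)$ lies outside $\operatorname{range}(\Sigma)$, then so does one of these integrals. The lower bound then stays above a positive constant for all $K$. For $\alpha\in\{0,R_2\}^m$, it is of order $\bar\rho R$ times the first term of the masked width.

The second theorem concerns the remaining factor $\sqrt d$.

**Theorem 3.** There are universal constants $c,d_0>0$ with the following property. For $d\ge d_0$ and $K\ge2d\log d/\bar\rho^2$, there is a family of two-action Lin-RMDPs with a fail state, differing only in their factors, such that:

- $M^\alpha(s_h,a_h;\Sigma_h)\le8$ for every $\alpha$ and $h$, along every nominal trajectory from $\zeta$;
- for every algorithm, on some member of the family, with probability at least $1/4$,
$$
\operatorname{SubOpt}(\widehat\pi)\ge\frac{cR}{\log d}\sqrt{\frac dK}.
$$

Fix $H$ and $\rho$, and take $K=d^2$. The theorem shows that no algorithm satisfies (10) with $\sqrt d\,M$ replaced by $d^{\gamma}M$ for some $\gamma<1/2$.

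On the same nominal models and data, the non-robust problem can be solved to accuracy $O(H/\sqrt K)$. Robustness thus costs a factor of order $d/\log^2d$ in samples on this family. This gives a precise form to the suggestion of Liu and Xu (2024) that function approximation is harder in the robust setting.

## 5 Conclusion

Learning a robust policy offline does not require identifying each latent factor. It suffices to cover the features and their masks under one optimal dual variable, and Theorem 2 shows that these masks cannot be omitted. Our bounds do not adapt to variance, and we do not claim that the horizon dependence of the corollaries is optimal. For general duals, Theorems 1 and 2 involve the same subspace but different norms of the curve $t\mapsto\phi^\alpha(t)$. Determining the exact norm remains open.

## References

- Blanchet, J., Lu, M., Zhang, T., and Zhong, H. (2023). Double pessimism is provably efficient for distributionally robust offline reinforcement learning. arXiv:2305.09659.
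- Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*.
- Chan, T.-H. H., Shi, E., and Song, D. (2011). Private and continual release of statistics. *ACM TISSEC*.
- Dwork, C., Naor, M., Pitassi, T., and Rothblum, G. (2010). Differential privacy under continual observation. *STOC*.
- Goyal, V. and Grand-Clément, J. (2023). Robust Markov decision processes: beyond rectangularity. *Mathematics of Operations Research*.
- Iyengar, G. (2005). Robust dynamic programming. *Mathematics of Operations Research*.
- Jiang, R. and Guan, Y. (2018). Risk-averse two-stage stochastic program with distributional ambiguity. *Operations Research*.
- Jin, Ying, Yang, Z., and Wang, Z. (2021). Is pessimism provably efficient for offline RL? arXiv:2012.15085.
- Jin, Yujia, Karmarkar, I., Sidford, A., and Wang, J. (2024). Truncated variance reduced value iteration. arXiv:2405.12952.
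- Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canadian Journal of Mathematics*.
- Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*.
- Li, G., Shi, L., Chen, Y., Chi, Y., and Wei, Y. (2024). Settling the sample complexity of model-based offline reinforcement learning. *Annals of Statistics*.
- Liu, Z. and Xu, P. (2024). Minimax optimal and computationally efficient algorithms for distributionally robust offline reinforcement learning. arXiv:2403.09621.
- Lu, M., Zhong, H., Zhang, T., and Blanchet, J. (2024). Distributionally robust reinforcement learning with interactive data collection. arXiv:2404.03578.
- Ma, X., Liang, Z., et al. (2022). Distributionally robust offline reinforcement learning with linear function approximation. arXiv:2209.06620.
- McDiarmid, C. (1989). On the method of bounded differences. *Surveys in Combinatorics*.
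- Rowland, M., Bellemare, M., Dabney, W., Munos, R., and Teh, Y. W. (2018). An analysis of categorical distributional reinforcement learning. *AISTATS*.
- Shi, L., Li, G., Wei, Y., Chen, Y., Geist, M., and Chi, Y. (2023). The curious price of distributional robustness in reinforcement learning with a generative model. *NeurIPS*.
- Sidford, A., Wang, M., Wu, X., and Ye, Y. (2018). Variance reduced value iteration and faster algorithms for solving Markov decision processes. *SODA*.
- Tang, C., Liu, Z., and Xu, P. (2025). Robust offline reinforcement learning with linearly structured $f$-divergence regularization. arXiv:2411.18612.
- Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*.
- Wang, H., Shi, L., and Chi, Y. (2024). Sample complexity of offline distributionally robust linear Markov decision processes. arXiv:2403.12946.
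- Xiong, W., Zhong, H., Shi, C., Shen, C., Wang, L., and Zhang, T. (2023). Nearly minimax optimal offline reinforcement learning with linear function approximation. arXiv:2205.15512.

## A Technical Lemmas

### A.1 Proof of Lemma 1

We first show that, for bounded measurable $f\ge0$ and $\mu\in\Delta(\mathcal S)$,

$$
\inf_{D_{\rm TV}(\mu',\mu)\le\rho}\mathbb E_{\mu'}f=\int_0^\infty(\mu(f>t)-\rho)_+dt+\rho\inf f. \tag{12}
$$

Every feasible $\mu'$ satisfies $\mu'(f>t)\ge(\mu(f>t)-\rho)_+$. For $t<\inf f$, the two sides are $1$ and $1-\rho$. Integrating over $t$ proves "$\ge$".

For the reverse inequality, remove mass $\rho$ from $\mu$ where $f$ is largest, splitting a level set proportionally if needed. The remaining measure gives $\{f>t\}$ mass $(\mu(f>t)-\rho)_+$. Place the removed mass at a point where $f$ is arbitrarily close to its infimum. This proves (12).

By (12), the bracket in (3), evaluated at $f+c$ for a constant $c$, equals $\mathcal T_hf+\rho\inf f+c$. Backward induction gives the identity in the lemma. The range bound follows from $0\le\mathcal T_hf\le1+(1-\rho)\sup f$. ∎

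### A.2 Concentration inequalities

**Lemma 2.** Let $x_1,\dots,x_N\in\mathbb R^d$ be i.i.d. with $\|x_k\|_2\le1$ and second-moment matrix $\Sigma$. Let $G=\sum_kx_kx_k^\top$ and $\ell\ge1$. Each of the inequalities

$$
I+N\Sigma\preceq3\ell(I+G),\qquad I+G\preceq2\ell(I+N\Sigma)
$$

fails with probability at most $de^{-\ell}$.

*Proof.* We use two facts from Tropp (2012, Theorem 3.6 and Lemma 5.8). Independent symmetric matrices $X_k$ satisfy

$$
\mathbb P\Big(\lambda_{\max}\Big(\sum_kX_k\Big)\ge\ell\Big)\le e^{-\ell}\operatorname{tr}\exp\Big(\sum_k\log\mathbb Ee^{X_k}\Big).
$$

Also, $\log\mathbb Ee^{\lambda X}\preceq(e^\lambda-1)\mathbb EX$ when $0\preceq X\preceq I$ and $\lambda\in\mathbb R$.

Apply these facts to the matrices $\lambda x_kx_k^\top$ and the deterministic summand $-(e^\lambda-1)N\Sigma$. Except with probability $de^{-\ell}$, we get $\lambda G-(e^\lambda-1)N\Sigma\preceq\ell I$. The choice $\lambda=-1$ gives $N\Sigma\preceq2G+2\ell I$. The choice $\lambda=1$ gives $G\preceq2N\Sigma+\ell I$. Both claims follow. ∎

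**Lemma 3.** Let $Y_k$ be independent nonnegative random elements of $L^2[0,R]$ with $\|Y_k\|_{L^2}^2\le n$. Let $z_k$ be fixed vectors, $S=\sum_k\|z_k\|_2^2$, and $\ell\ge1$. With probability at least $1-e^{-\ell}$,

$$
Z:=\Big\|\sum_kz_k(Y_k-\mathbb EY_k)\Big\|_{L^2}\le2\sqrt{\ell nS}.
$$

*Proof.* Independence gives $\mathbb EZ\le(\mathbb EZ^2)^{1/2}\le\sqrt{nS}$. By nonnegativity, replacing one $Y_k$ changes $Z$ by at most $c_k=\sqrt{2n}\|z_k\|_2$. McDiarmid's (1989) inequality gives

$$
\mathbb P(Z>\mathbb EZ+x)\le\exp\Big(-2x^2\Big/\sum_kc_k^2\Big)=\exp\big(-x^2/(nS)\big).
$$

Take $x=\sqrt{\ell nS}$. ∎

## B Analysis for MaPVI: Algorithm 1

### B.1 Validity and size of the penalty

By construction, the iterates lie in $[0,R]$ and satisfy $0\le\widehat W_h^j-\widehat W_h^{j-1}\le1$. The function $\widehat W_h^j$ depends only on $\mathcal D_0,\dots,\mathcal D_{j-1}$. Write $p_h^j$ for the true survival curve $p_h^f$ of $f=\widehat W^j_{h+1}$.

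The ridge estimate of $\theta_h$ equals $\theta_h-\Lambda_{h,0}^{-1}\theta_h$. Since $\|\theta_h\|_2\le\sqrt d$,

$$
0\le r_h-\widehat r_h\le2\sqrt d\,\|\Lambda_{h,0}^{-1}\phi\|_2 . \tag{13}
$$

**Lemma 4.** With probability at least $1-\delta$, the following hold for all $h\in[H]$ and $0\le j<J$.

(a) For every square-integrable curve $v$, $\ |\langle v,\widehat p_h^{\,j}-p_h^j\rangle|\le\Gamma_h^j(v)$.

(b) For every $(s,a)$, $\alpha\in[0,R]^d$, $c\ge0$ and $A_h\in\{\Lambda_h,\bar\Lambda_h\}$, the curve $v(t)=\phi^\alpha(s,a;t+c)$ satisfies

$$
(r_h-\widehat r_h)(s,a)+2\Gamma_h^j(v)\le\beta\min\big\{\sqrt d\,M^\alpha(s,a;A_h),\ D_h(s,a;A_h)\big\}.
$$

*Proof.* **Step 1: the error of one batch.** Fix $h$ and $1\le m<J$. Condition on the earlier batches and on the pairs $(s_h^k,a_h^k)$ for $k\in\mathcal D_m$. The indicator curves $Y_k$ that appear in (6) for $j=m$ are then independent.

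The two iterates defining $Y_k$ differ by at most $n_m$, so $\|Y_k\|_{L^2}^2\le n_m$. Moreover, $\mathbb EY_k=\phi_h^{k\top}u$, where $u=p_h^m-p_h^{m-n_m}$. Each $u_i$ takes values in $[0,1]$ and has integral at most $n_m$. Hence $\|u\|_{L^2}^2\le dn_m$.

The error in the increment estimated by (6) is

$$
E_m=\Lambda_{h,m}^{-1}\sum_{k\in\mathcal D_m}\phi_h^k(Y_k-\mathbb EY_k)-\Lambda_{h,m}^{-1}u .
$$

Apply Lemma 3 with $z_k=\Lambda_{h,m}^{-1/2}\phi_h^k$, for which $S\le d$. For each $i$, apply it also with $z_k=e_i^\top\Lambda_{h,m}^{-1}\phi_h^k$, for which $S\le\|e_i\|^2_{\Lambda_{h,m}^{-1}}$. Bound the term in $u$ using $\Lambda_{h,m}\succeq I$ and Cauchy–Schwarz. Except with probability $(d+1)e^{-\ell}$,

$$
\|E_m\|_{L^2(\Lambda_{h,m})}\le3\sqrt{\ell dn_m},\qquad\|E_{m,i}\|_{L^2}\le\sqrt{n_m}\,\omega_{h,m,i}\quad(i\in[d]).
$$

Since $p_h^0=0$, telescoping gives $\widehat p_h^{\,j}-p_h^j=\sum_{m\in\mathcal C(j)}E_m$. Part (a) follows from Cauchy–Schwarz, applied either in the matrix norm or coordinate by coordinate.

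**Step 2: comparing Gram matrices.** For every $h$, apply the first inequality of Lemma 2 to each batch and the second to the whole dataset. Together with Step 1, the total failure probability is at most $3dHJe^{-\ell}\le\delta$.

For $m\ge1$, let $\eta_m=n_m/(2JL)\le1/2$. Since $\eta_mK\le|\mathcal D_m|+1$ and $\Sigma_h\preceq I$,

$$
\eta_m\bar\Lambda_h\preceq\tfrac32\big(I+|\mathcal D_m|\Sigma_h\big)\preceq\tfrac92\ell\,\Lambda_{h,m}.
$$

Also $\bar\Lambda_h\preceq6\ell\Lambda_{h,0}$, because $|\mathcal D_0|\ge K/2$. With the convention $n_0=J$, we obtain

$$
\bar\Lambda_h\preceq\frac{9\ell JL}{n_m}\Lambda_{h,m}\quad(0\le m<J),\qquad\Lambda_h\preceq2\ell\bar\Lambda_h. \tag{14}
$$

We next claim that

$$
\sqrt d\,\|\Lambda_{h,m}^{-1}e_i\|_2\le3\sqrt{\ell L}\,\chi_{h,i}\|e_i\|_{\Lambda_{h,m}^{-1}} . \tag{15}
$$

If $\chi_{h,i}=\sqrt d$, this follows from $\Lambda_{h,m}\succeq I$. Otherwise $e_i\in\operatorname{range}(\Sigma_h)$ and $K\kappa_+\ge dJ$. Almost surely every $\phi_h^k$ lies in this range, so the range is invariant under $\Lambda_{h,m}$. By (14), the eigenvalues of $\Lambda_{h,m}$ on it are at least $d/(9\ell L)$. This proves (15).

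**Step 3: bounding the penalty.** The curve $\phi^\alpha$ vanishes for $t\ge R$, so shifting it by $c$ does not increase its $L^2(\bar\Lambda_h^{-1})$ norm. By (13), (14), the first term of (7), and $R\le J$,

$$
r_h-\widehat r_h+2\Gamma_h^j(v)\le6\sqrt{\ell Ld}\,\|\phi\|_{\bar\Lambda_h^{-1}}+18\ell L^{3/2}\sqrt{dJ}\,\|\phi^\alpha\|_{L^2(\bar\Lambda_h^{-1})}\le18\ell L^2J\sqrt d\,M^\alpha(s,a;\bar\Lambda_h).
$$

For the coordinate width, (14) and (15) give

$$
\sqrt{n_m}\,\omega_{h,m,i}\le15\ell L\sqrt J\,\chi_{h,i}\|e_i\|_{\bar\Lambda_h^{-1}}.
$$

Together with (13) and the triangle inequality, they also give $r_h-\widehat r_h\le18\ell L\,D_h(s,a;\bar\Lambda_h)$. Since $\|v_i\|_{L^2}\le\sqrt R\,\phi_i$, the second term of (7) yields

$$
r_h-\widehat r_h+2\Gamma_h^j(v)\le48\ell L^2J\,D_h(s,a;\bar\Lambda_h).
$$

By (14), passing from $\bar\Lambda_h$ to $\Lambda_h$ costs a factor $\sqrt{2\ell}$. As $48\sqrt2<70$, part (b) follows. ∎

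### B.2 Proof of Theorem 1

We work on the event of Lemma 4. The rest of the argument is deterministic, so it holds for all duals at once.

**Step 1: pessimism.** By (4), (13) and Lemma 4(a),

$$
\widehat Q_h^j\le\mathcal T_h\widehat W_{h+1}^{j-1}\le\mathcal T_h\widehat W_{h+1}^J .
$$

The update rule and the choice of $\widehat\pi$ give

$$
\widehat W_h^J(s)\le\max\Big\{0,\ \max_j\widehat Q_h^j(s,\widehat\pi_h(s))\Big\}\le(\mathcal T_h\widehat W^J_{h+1})(s,\widehat\pi_h(s)).
$$

Since $\mathcal T_h$ is monotone, backward induction yields $\widehat W_h^J\le W_h^{\widehat\pi}$.

**Step 2: progress along one dual.** Let $c_h^j=\sum_{l=j}^{H-h}(1-\rho)^l$, where an empty sum is zero. Define $B_h^j$ as $B_h$ with $j$ in place of $J$, so that $B_h^0=B^j_{H+1}=0$. We prove by induction on $j$ that

$$
\widehat W_h^j\ge W_h^\star-c_h^j-B_h^j\qquad\text{for all }h\in[H+1]. \tag{16}
$$

For $j=0$ this follows from $W_h^\star\le R_h$. For $h=H+1$ all terms vanish.

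Fix $j\ge1$, $h\le H$, a state $s$, and $a=\pi_h^\star(s)$. Abbreviate

$$
f=\widehat W^{j-1}_{h+1},\qquad c=c^{j-1}_{h+1},\qquad B=B^{j-1}_{h+1},\qquad\alpha=\alpha_h,\qquad\alpha_i'=(\alpha_i-c)_+ .
$$

The induction hypothesis says $f\ge W^\star_{h+1}-c-B$. We claim that, pointwise on $\mathcal S$,

$$
\min\{f,\alpha_i'\}-\rho\alpha_i'\ \ge\ \min\{W^\star_{h+1},\alpha_i\}-\rho\alpha_i-(1-\rho)c-B. \tag{17}
$$

If $\alpha_i\ge c$, this follows from $\min\{f,\alpha_i-c\}\ge\min\{W^\star_{h+1},\alpha_i\}-c-B$. If $\alpha_i<c$, the left side is zero and the right side is at most $(1-\rho)(\alpha_i-c)\le0$.

Now use the feasible curve $v(t)=\phi^{\alpha'}(s,a;t)=\phi^\alpha(s,a;t+c)$ in the definition of $\widehat Q_h^j$. Lemma 4(a), followed by (5) and (17), gives at $(s,a)$

$$
\begin{aligned}
\widehat Q_h^j&\ge\widehat r_h+\langle v,p_h^f-\rho\mathbf 1\rangle-2\Gamma_h^{j-1}(v)\\
&\ge W_h^\star(s)-g_h^{\alpha}-(1-\rho)c-\mathbb E_{P_h^0(\cdot\mid s,a)}B-\big(r_h-\widehat r_h+2\Gamma_h^{j-1}(v)\big)\\
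&\ge W_h^\star(s)-c_h^j-B_h^j(s).
\end{aligned}
$$

The last line uses Lemma 4(b), the identity $(1-\rho)c=c_h^j$, and the recursion $B_h^j(s)=b_h(s,a)+\mathbb E_{P_h^0(\cdot\mid s,a)}B$.

The other two entries of the minimum defining $\widehat W_h^j$ obey the same lower bound. First, $R\ge W_h^\star$. Second, $c_h^{j-1}-1\le c_h^j$ and $B_h^{j-1}\le B_h^j$, so the induction hypothesis gives

$$
\widehat W_h^{j-1}+1\ge W_h^\star-c_h^j-B_h^j .
$$

This proves (16).

**Step 3: proof of (10).** Steps 1 and 2, together with $W_h^{\widehat\pi}\ge0$, give

$$
W_h^{\widehat\pi}\ge(W_h^\star-B_h)_+-c_h^J .
$$

If $J=H$, then $c_h^J=0$. Otherwise $c_h^J\le e^{-\rho J}R\le R/(3HK)$. By Lemma 1,

$$
\operatorname{SubOpt}(\widehat\pi)=\mathbb E_\zeta\big[W_1^\star-W_1^{\widehat\pi}\big]+\rho\sum_{h=2}^H\big(\inf W_h^\star-\inf W_h^{\widehat\pi}\big).
$$

The terms $c_h^J$ contribute at most $(1+\rho H)R/(3HK)\le1/K$. This proves (10).

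**Step 4: proof of (9).** Each parenthesis in (10) is at most $\sup_sB_h(s)$. Let $\rho'=\min\{\rho,1/J\}$ and fix states $x_2,\dots,x_H$. Consider the kernel $P\in\mathcal P^\rho$ whose factors at each step $h<H$ are

$$
(1-\rho')\mu^0_{h,i}+\rho'\delta_{x_{h+1}} .
$$

It follows $P^0$, except for independent jumps of probability $\rho'$. Conditioning on the last jump gives

$$
\mathbb E_{\pi^\star,P}\,b_l=(1-\rho')^{l-1}\,\mathbb E_{\pi^\star,P^0}\,b_l+\sum_{h=2}^l\rho'(1-\rho')^{l-h}\,\mathbb E_{\pi^\star,P^0}[b_l\mid s_h=x_h].
$$

Sum over $l$ and keep only the terms whose exponent is at most $J-1$. Since $(1-\rho')^{J-1}\ge1/e$,

$$
\mathbb E_\zeta B_1+\rho'\sum_{h=2}^HB_h(x_h)\le e\sum_l\mathbb E_{\pi^\star,P}\,b_l .
$$

We have $\rho=\max\{1,\rho J\}\,\rho'\le2\log(3HK)\,\rho'$. Taking suprema over the $x_h$ therefore bounds the first two terms of (10) by $6\log(3HK)\sup_P\sum_l\mathbb E_{\pi^\star,P}\,b_l$.

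Finally, $A_1\preceq(1+K)I$ and $\|\phi\|_2\ge d^{-1/2}$. Hence $b_1\ge\beta/(R\sqrt{1+K})\ge1/K$, which absorbs the last term of (10). ∎

### B.3 Proofs of Corollaries 1–3

Use (9) with optimal duals, and note that $\|x\|_{\bar\Lambda_h^{-1}}\le\|x\|_{\Sigma_h^{-1}}/\sqrt K$. The masked width gives Corollary 1 directly.

For Corollary 2, fix $h$ and $P$, and write $\mathbb E$ for $\mathbb E_{\pi^\star,P}$.

- If $\mathbb E\phi_i^2\ge1/d$, then (11) gives $\|e_i\|_{\Sigma_h^{-1}}\le\sqrt{C^\star_{\rm rob}}$.
- Otherwise, (11) and Jensen's inequality give $\mathbb E\phi_i\,\|e_i\|_{\Sigma_h^{-1}}\le\sqrt{C^\star_{\rm rob}/d}$.

Summing over $i$,

$$
\mathbb E\sum_i\|\phi_ie_i\|_{\Sigma_h^{-1}}\le\sqrt{C^\star_{\rm rob}}+\sqrt{dC^\star_{\rm rob}}\le2\sqrt{dC^\star_{\rm rob}} .
$$

With (8), this gives $C^\star_{\rm dual}\le16C^\star_{\rm rob}$. If $K\ge dJ/\kappa_+$, then every $i$ with $\mathbb E\phi_i>0$ has $\chi_{h,i}=1$. The coordinate width then gives the stated rate.

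In Corollary 3, every $\chi_{h,i}$ equals one. The choice $A_h=\Lambda_h$ gives the first bound. The second follows from $D_h(s,a;\bar\Lambda_h)\le(\kappa K)^{-1/2}$. ∎

## C Analysis for the Lower Bounds

### C.1 A common construction

There are two special factors, $\mathsf g$ and $\mathsf b$, and a *level state* $y_w$ for each $w\in[0,R_2]$. Every action at $y_w$ has feature

$$
(w/R_2)\,e_{\mathsf g}+(1-w/R_2)\,e_{\mathsf b}.
$$

At all steps, $\mathsf g$ leads to $y_{R_2}$ and $\mathsf b$ leads to $y_0$. At steps $h\ge2$, all other factors lead to $y_0$. The rewards are given by $\theta_1=0$ and $\theta_h=e_{\mathsf g}$ for $h\ge2$.

For every policy, backward induction gives $W_h(y_0)=0$ and $W_2(y_w)=w$. Thus $y_0$ is a fail state, and $V=W$ by Lemma 1. Also $R_2\ge R_1/2\ge R/4$, because $R_1\ge(1-e^{-\rho H})/\rho\ge R/2$.

We take $\zeta=\delta_{s_0}$ for a state $s_0$ with two actions. If their values differ by $\gamma$, a policy that gives the worse action probability at least $1/2$ has sub-optimality at least $\gamma/2$. The data start from states at which both actions have the same feature.

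### C.2 Proof of Theorem 2

Let $A=I+K\Sigma$ and $\eta=\bar\rho/4\le1/8$. Let $w$ attain the maximum in the theorem, and put

$$
G=\int_0^w\psi^\alpha(t)\,dt=\big(\psi_i\min\{w,\alpha_i\}\big)_i,\qquad u=\frac\eta2\,\frac{A^{-1}G}{\|G\|_{A^{-1}}},
$$

with $u=0$ if $G=0$. Then $\|u\|_\infty\le\|u\|_A\le\eta/2$.

**The instances.** Index the blocks by $\tau\in\{\pm1\}$. Action $\tau$ at $s_0$ has feature $\psi$ on block $\tau$. Each data trajectory starts from a state $(\tau,x)$, with $\tau$ uniform and $x\sim\nu$, whose feature is $x$ on block $\tau$. In instance $\sigma\in\{\pm1\}$, set

$$
\mu^0_{1,(\tau,i)}=(1-2\eta)\,\delta_{y_{\alpha_i}}+(\eta+\sigma\tau u_i)\,\delta_{y_w}+(\eta-\sigma\tau u_i)\,\delta_{y_0}.
$$

The survival curve of $W_2$ under this factor is at least $1-2\eta>\rho$ for $t<\alpha_i$. It is at most $2\eta<\rho$ for $t\ge\alpha_i$. So the optimal dual is $\alpha_i$. By (5), action $\sigma$ is better than action $-\sigma$ by

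$$
2u^\top G=\eta\|G\|_{A^{-1}} .
$$

**Indistinguishability.** Only the first transition depends on $\sigma$. From a state $(\tau,x)$, the two laws differ by $2|x^\top u|$ on two atoms, each of mass at least $\eta/2$. Bounding the KL divergence by the $\chi^2$ divergence, the KL divergence between the two laws of the dataset is at most

$$
16K\,u^\top\Sigma u/\eta\le4\eta\le1/2 .
$$

By Pinsker's inequality, their TV distance is at most $1/2$. Guess $\sigma$ by the action that $\widehat\pi$ favors at $s_0$. On one of the instances this guess is wrong with probability at least $1/4$. When it is wrong, the sub-optimality is at least $\eta\|G\|_{A^{-1}}/2$. ∎

### C.3 Proof of Theorem 3

Let $m=d-2$, $k=\lceil\log_2m\rceil$ and $\eta=\sqrt{m/(kK)}$. For large $d$, the condition on $K$ gives $\eta k\le\bar\rho$.

**Step 1: the instances.** At step 1, factor $i\in[m]$ leads to $y_{R_2}$ with probability

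$$
p_i=\rho+\eta(\xi_i-k)\in[0,1],\qquad \xi_i\in\{0,\dots,2k\},
$$

and otherwise to $y_0$. Under prior $\sigma\in\{0,1\}$, the $\xi_i$ are i.i.d. $\operatorname{Bin}(2k,1/2)$ variables conditioned to have parity $\sigma$.

The first action at $s_0$ has feature $m^{-1}\sum_{i\le m}e_i$. Its value is $R_2\eta X$, where $X=m^{-1}\sum_i(\xi_i-k)_+$. Let $x_\sigma$ be the mean of $X$ under prior $\sigma$.

The second action mixes $\mathsf g$ and $\mathsf b$ so that its value is $R_2\eta(x_0+x_1)/2$. This is possible because that number lies in $[0,(1-\rho)R_2]$.

*Probe state* $i\in[m]$ has feature $\frac12e_i+\frac14e_{\mathsf g}+\frac14e_{\mathsf b}$. The law $\zeta^{\rm b}$ gives mass $1/(2m)$ to each probe and mass $1/4$ to each of $y_0$ and $y_{R_2}$.

**Step 2: coverage.** For $z\in\mathbb R^d$, let $u_i=z_i/2+(z_{\mathsf g}+z_{\mathsf b})/4$. Then

$$
z^\top\Sigma_1z=\frac1{2m}\sum_iu_i^2+\frac{z_{\mathsf g}^2+z_{\mathsf b}^2}4,\qquad z_i^2\le8u_i^2+z_{\mathsf g}^2+z_{\mathsf b}^2 .
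$$

For either action $a$ and any vector $0\le v\le\phi(s_0,a)$, it follows that

$$
(v^\top z)^2\le\sum_i\phi_i(s_0,a)z_i^2\le16\,z^\top\Sigma_1z .
$$

Thus $\|v\|_{\Sigma_1^{-1}}\le4$. At later steps only the features $e_{\mathsf g}$ and $e_{\mathsf b}$ occur, and each has probability at least $1/4$ in the data. Hence $M^\alpha\le8$ throughout.

**Step 3: the priors favor different actions.** The second forward difference of $j\mapsto(j-k)_+$ is $\mathbb 1\{j=k-1\}$. Therefore

$$
|x_0-x_1|=2^{1-2k}\Big|\sum_j(-1)^j\binom{2k}j(j-k)_+\Big|=2^{1-2k}\binom{2k-2}{k-1}\ge\frac1{4\sqrt k},
$$

where we used $\binom{2n}{n}\ge4^n/(2\sqrt n)$.

Under either prior, $\mathbb E(\xi_i-k)^2\le k$. By Chebyshev's inequality, for large $d$,

$$
\mathbb P\Big(|X-x_\sigma|>\frac1{16\sqrt k}\Big)\le\frac{256k^2}m\le\frac18 .
$$

Outside this event, the two priors have opposite optimal actions, and the action values differ by at least $R_2\eta/(16\sqrt k)$.

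**Step 4: the priors are hard to distinguish.** Condition on the initial states of the data, whose law does not depend on $\sigma$. The outcomes at different probes are then independent under either prior, and nothing else depends on $\sigma$.

Given $\xi_i$, the $T$ outcomes at probe $i$ have law $P_q=\operatorname{Ber}(q)^{\otimes T}$, with $q=\frac14+\frac{p_i}2\in[\frac14,\frac34]$. The two mixtures differ by $2^{1-2k}$ times the $2k$-th finite difference of $q\mapsto P_q$ with spacing $\eta/2$. Their TV distance is thus at most

$$
(\eta/4)^{2k}\sup_{q\in[1/4,3/4]}\|\partial_q^{2k}P_q\|_1 .
$$

To bound the derivative, write

$$
\frac{P_{q+\lambda}(y)}{P_q(y)}=\prod_{l=1}^T\Big(1+\lambda\,\frac{y_l-q}{q(1-q)}\Big).
$$

The coefficient of $\lambda^{2k}$ is a sum of $\binom T{2k}$ terms that are orthogonal under $P_q$. Each has second moment $(q(1-q))^{-2k}\le(16/3)^{2k}$. By Cauchy–Schwarz,

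$$
\|\partial_q^{2k}P_q\|_1\le(2k)!\,\binom T{2k}^{1/2}(16/3)^k .
$$

Since $T\sim\operatorname{Bin}(K,1/(2m))$, we have $\mathbb E\binom T{2k}\le(K/2m)^{2k}/(2k)!$. Sum over the probes, apply Jensen's inequality, and use $\sqrt{(2k)!}\le(2k)^k$. For large $d$, the TV distance between the two laws of the dataset is at most

$$
m\Big(\frac{\eta^2kK}{3m}\Big)^k=m\,3^{-k}\le(2/3)^k\le\frac14 .
$$

**Step 5: conclusion.** Draw $\sigma$ uniformly and guess it from the action that $\widehat\pi$ favors. By Step 4, the guess is wrong with probability at least $3/8$. By Step 3, with probability at least $3/8-1/8=1/4$,

$$
\operatorname{SubOpt}(\widehat\pi)\ge\frac{R_2\eta}{32\sqrt k}=\frac{R_2}{32k}\sqrt{\frac mK}\ge\frac{cR}{\log d}\sqrt{\frac dK}.
$$

This probability is an average over instances, so it is at least $1/4$ on one of them. ∎

For the non-robust comparison in Section 4, the second action has a known value and the first has value $(H-1)m^{-1}\sum_ip_i$. A uniformly random probe reaches $y_{R_2}$ with probability $\frac14+\frac1{2m}\sum_ip_i$. Pooling the probe outcomes therefore estimates the value of the first action with expected error $O(H/\sqrt K)$.
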